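\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hg}{\hat g}
\newcommand{\hw}{\hat w}
\newcommand{\KATE}{\textsf{KATE}}
\newcommand{\SCOUT}{\textsf{SCOUT}}

\title{Test that Step: The Optimal Complexity of\\ Scale-Invariant Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
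A scale-invariant optimizer behaves in the same way whatever units the coordinates are measured in. Choudhury et al.\ proved that one such method, \KATE, has rate $O(\log T/\sqrt T)$ on smooth non-convex stochastic problems with bounded gradients. With invariant parameters, their constant grows with the imbalance $\kappa$ among the entries of the initial gradient. We give a scale-invariant method, \SCOUT, with rate $O(1/\sqrt T+\kappa/T)$. It does not need bounded gradients, and it needs smoothness only along coordinates, or blocks of coordinates. We also prove lower bounds for all scale-invariant methods. For any fixed number $m\ge2$ of independently rescaled blocks, of unrestricted dimension, finding an $\varepsilon$-stationary point takes
$\Theta\big(\Delta/\varepsilon^2+\Delta s^2/\varepsilon^4+\kappa s^2/\varepsilon^2+\sqrt{\kappa\Delta}/\varepsilon\big)$
stochastic gradients, where $\Delta$ is the initial gap and $s$ is the normalized noise level. The last two terms are the price of invariance, and both are necessary already in dimension two.
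\end{abstract}

\section{Introduction}

We look for approximate stationary points of
\begin{equation}\label{eq:problem}
\min_{w\in\R^d} f(w),
\end{equation}
where $f$ is smooth, possibly non-convex, and accessible only through unbiased stochastic gradients. We ask how quickly this can be done by a method that is unaffected by a rescaling of the coordinates.

Choudhury et al.~\cite{kate} proposed the following method, in which all operations are entrywise:
\[
\KATE:\qquad w_{t+1}=w_t-\frac{\beta\sqrt{\eta b_t^2+\sum_{\tau\le t}g_\tau^2/b_\tau^2}}{b_t^2}\,g_t,
\qquad b_t^2=\sum_{\tau\le t}g_\tau^2 .
\]
Suppose that $f$ is $L$-smooth, the variance is at most $\sigma^2$, and $\|\nabla f(w_t)\|\le\gamma$ for all $t$. Write $\Delta=f(w_0)-\inf f$ and $\eta_0=\min_k\eta[k]$. Their main result \cite[Theorem~3.4]{kate} states that
\begin{gather}
\min_{t\le T}\big(\E\|\nabla f(w_t)\|\big)^2\le
\Big(\frac{\|g_0\|}{T}+\frac{2(\gamma+\sigma)}{\sqrt T}\Big)\frac{2\mathcal C_f}{\beta\sqrt{\eta_0}},\label{eq:kate}\\
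\mathcal C_f=\Delta+\sum_{k=1}^d\Big(2\beta\sigma\sqrt{\eta[k]}+\frac{\beta^2L\eta[k]}2+\frac{\beta^2L}{2g_0^2[k]}\Big)\log\frac{e(\sigma^2+\gamma^2)T}{g_0^2[k]}.\notag
\end{gather}
They suggest two ways to make \KATE{} invariant. For $\eta\to0$, the bound \eqref{eq:kate} becomes vacuous. For $\eta=1/(\nabla f(w_0))^2$, it contains a factor of at least $\sqrt\kappa$ at order $T^{-1/2}$, whatever the value of $\beta$. Here $\kappa$ is the ratio of the largest to the smallest squared entry of the initial gradient. So one small entry can spoil the guarantee at every horizon.

We remove the logarithm and the gradient bound $\gamma$, move $\kappa$ out of the leading term, and show that the remaining dependence on $\kappa$ is optimal.

\subsection{Related Work}

Scale-invariant online algorithms for linear models with convex losses appear in \cite{ross,occ,kempka}. They read the feature vectors, which a gradient oracle does not supply. Invariant methods of Polyak type are developed in \cite{sania}. For the general problem \eqref{eq:problem}, the closest guarantee we know for an invariant method is \eqref{eq:kate}.

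Much more is known without invariance. Tuned SGD has rate $\sigma\sqrt{L\Delta/T}+L\Delta/T$ \cite{gl}, which is optimal \cite{carmon,arjevani}. AdaGrad has been analyzed without bounded gradients \cite{faw,wang}, including under coordinate-wise assumptions \cite{jiang}. Parameter-free methods for non-convex problems are given in \cite{ak,kj,zhao,marumo}, and methods that learn per-coordinate step sizes or preconditioners in \cite{zco,kunstner,osgm,hu}.

Any method can be made invariant by running it in the units in which the first gradient has entries $\pm1$. However, transferring a Euclidean guarantee in this way puts a power of $\kappa$ in its leading term; see Table~\ref{tab}. We are not aware of earlier work that determines which dependence on $\kappa$ is necessary. The sources of our techniques are credited in Sections~\ref{sec:design} and~\ref{sec:lower}.

\begin{table}[t]
\centering
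\caption{Guarantees for $(\E\|\nabla f\|)^2$ with tuned parameters and large $T$. Only the dependence on $T$ and $\kappa$ is shown. The last row applies to all scale-invariant methods.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Method & Rate & Bounded gradients & Scale invariance\\
\midrule
SGD \cite{gl} & $1/\sqrt T$ & not needed & no\\
SGD in the units of $g_0$ & $\kappa/\sqrt T$ & not needed & yes\\
\KATE{} \cite{kate} & bound is at least $\sqrt\kappa\,\log T/\sqrt T$ & needed & yes\\
\SCOUT{} (Corollary~\ref{cor:tuned}) & $1/\sqrt T+\kappa/T$ & not needed & yes\\
\midrule
Lower bound (Theorem~\ref{thm:minimax}) & $1/\sqrt T+\kappa/T$ & & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contribution}

\paragraph{$\bullet$ A faster scale-invariant method.}
Under the smoothness and variance assumptions of \cite{kate}, with no bound on the gradients, \SCOUT{} has leading term $d\sigma\sqrt{L\Delta/T}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:tuned}). Without any tuning it still has rate $O(1/\sqrt T)$, and small entries of the first gradient affect only the time from which this rate holds (Corollary~\ref{cor:untuned}).

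\paragraph{$\bullet$ Invariance has a price.}
Every scale-invariant method needs $\Omega(\kappa s^2/\varepsilon^2)$ stochastic gradients on some two-dimensional least-squares problem. Even with exact gradients it needs $\Omega(\sqrt{\kappa\Delta}/\varepsilon)$ of them on some smooth problem (Theorem~\ref{thm:lower}).

\paragraph{$\bullet$ Matching bounds.}
When $m$ blocks of coordinates are rescaled independently, our bounds agree in $\varepsilon,\Delta,s$ and $\kappa$, with no logarithmic gap. The two terms that do not involve $\kappa$ also agree in $m$ (Theorem~\ref{thm:minimax}).

\subsection{Notation}

The coordinates are partitioned into $m$ blocks. We write $x[k]$ for block $k\in[m]=\{1,\dots,m\}$ of a vector $x$, and $\nabla_kf$ for block $k$ of the gradient. The setting of \cite{kate} is $m=d$. We identify a block with the vector of $\R^d$ obtained by padding it with zeros. The norm $\|\cdot\|$ is Euclidean, and $f_*=\inf f$. The relation $\lesssim$ hides absolute constants only. The vector $g_0$ is the first stochastic gradient, taken at $w_0$. Like \eqref{eq:kate}, our upper bounds depend on $g_0$, and all expectations in them and their proofs are conditional on it.

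\section{Motivation and Algorithm Design}\label{sec:design}

\paragraph{Scale-invariance.}
A method chooses its queries and its output as functions of a random seed and of the earlier oracle answers. A \emph{scaling} is a positive diagonal matrix $V$ that equals some constant $v_k$ on each block $k$.

\begin{definition}\label{def:inv}
A method started at $w_0=0$ is \emph{scale-invariant} if, for every seed and every scaling $V$, multiplying all answers by $V$ multiplies all queries and the output by $V^{-1}$.
\end{definition}

Such a method visits the same function values on $f$ and on $w\mapsto f(Vw)$. For generalized linear models and $m=d$, this is the invariance to feature scaling of \cite[Proposition~2.1]{kate}.

\paragraph{Design of \SCOUT.}
At the start, the only available guess for the curvature in block $k$ is a multiple of $\|g_0[k]\|^2$. With $\eta=1/g_0^2$, \KATE{} keeps this guess in its step size forever. \SCOUT{} (Algorithm~\ref{alg}) starts from such a guess $H_k$ and tests it.

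Each round picks one block and proposes a clipped gradient step. The step is walked in $B$ short substeps. A stochastic gradient at a random point of a substep gives an unbiased estimate of the change of $f$ along it. A statistic $S_k$ accumulates the amount by which the estimated decrease falls short of half the predicted decrease. If $S_k$ exceeds $2b_k$, the walk stops immediately. If $S_k$ exceeds $b_k$ at the end of the round, $H_k$ is doubled and the threshold $b_k$ is lowered.

\begin{algorithm}[t]
\caption{\SCOUT}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $w_0\in\R^d$; numbers $\beta,A>0$; integers $N\ge m$ and $B\ge1$. Put $r=\sqrt{m\beta/N}$.
\STATE Query $g_0$ at $w_0$. If some block of $g_0$ is zero, return $w_0$.
\STATE For all $k\in[m]$, set $H_k=\|g_0[k]\|^2/A$, \ $b_k=\beta/m$, \ $S_k=0$.
\FOR{$t=0,\dots,N-1$}
\STATE Draw $k=k_t$ uniformly from $[m]$.
\STATE Query $B$ times at $w_t$, and let $\hg_t$ be block $k$ of the average answer.
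\STATE $u=-\hg_t/\|\hg_t\|$ \ (with $u=0$ if $\hg_t=0$).
\STATE $\delta=\min\{\|\hg_t\|/(4H_k),\ r/\sqrt{H_k}\}$, \ $\ell=\delta/B$, \ $x=w_t$.
\FOR{$j=1,\dots,B$}
\STATE Draw $U$ uniformly from $[0,1]$ and query $g$ at $x+U\ell u$.
\STATE $X=\ell\big(\langle g,u\rangle+\tfrac12\|\hg_t\|\big)-\beta/(NB)$.
\STATE $x\leftarrow x+\ell u$, \ $S_k\leftarrow\max\{0,S_k+X\}$.
\STATE If $S_k>2b_k$, leave the inner loop.
\ENDFOR
\STATE $w_{t+1}=x$.
\STATE If $S_k>b_k$, set $H_k\leftarrow2H_k$, \ $b_k\leftarrow2^{-1/4}b_k$, \ $S_k\leftarrow0$.
\ENDFOR
\STATE Return $\hw$, drawn uniformly from $w_0,\dots,w_{N-1}$.
\end{algorithmic}
\end{algorithm}

The method makes at most $2NB+1$ oracle calls. It uses $O(d)$ memory and $O(d)$ operations per call, and it never evaluates $f$.

\begin{proposition}[Scale invariance]\label{prop:inv}
For all $\beta,A,N,B$, \SCOUT{} is scale-invariant.
\end{proposition}

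\paragraph{Comparison with earlier designs.}
Random coordinate descent with doubling curvature estimates is due to Nesterov \cite{nesterov}, and stochastic block methods are studied in \cite{danglan}. Estimating a function difference by a gradient at a random point of a segment is a device used in \cite{zhang,cmo}. The recursion for $S_k$ is Page's CUSUM statistic \cite{page}. Reducing a step size in response to observed gradients goes back to Kesten \cite{kesten}. Stochastic line searches such as \cite{ps} also test for sufficient decrease, but they use estimates of function values.

\section{Convergence Analysis}

\subsection{Assumptions}

\begin{assumption}[Block smoothness]\label{as:smooth}
The function $f$ is differentiable and $f(w_0)-f_*\le\Delta$ for some $\Delta\in(0,\infty)$. There are $L_1,\dots,L_m>0$ such that, for all $w$, all $k$ and all $h$ supported on block $k$,
\[
f(w+h)\le f(w)+\langle\nabla f(w),h\rangle+\tfrac{L_k}2\|h\|^2 .
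\]
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:noise}
Conditionally on the entire past, the answer $g$ to a query $w$ has mean $\nabla f(w)$ and satisfies $\E\|g[k]-\nabla_kf(w)\|^2\le L_ks^2$ for every $k$.
\end{assumption}

\begin{assumption}[Imbalance]\label{as:kappa}
For some $A>0$ and $\kappa\ge1$, we have $A/\kappa\le\|g_0[k]\|^2/L_k\le A$ for every $k$.
\end{assumption}

We measure gradients in the norm
\[
\|x\|_*^2=\sum_{k=1}^m\frac{\|x[k]\|^2}{L_k}.
\]
A scaling replaces $L_k$ by $v_k^2L_k$. It leaves $\Delta,s,A,\kappa$ and the value of $\|\nabla f\|_*$ at corresponding points unchanged, so the guarantee below is itself scale-invariant. The method is not given the $L_k$.

The smoothness and variance assumptions of \cite{kate} imply Assumptions~\ref{as:smooth} and~\ref{as:noise} with $L_k=L$ and $s^2=\sigma^2/L$, and then $\|x\|^2=L\|x\|_*^2$. Assumption~\ref{as:kappa} holds for some $A$ and $\kappa$ whenever no block of $g_0$ vanishes, which \KATE{} also requires. With $m=d$ and $L_k=L$, the smallest possible $\kappa$ is $\max_kg_0^2[k]/\min_kg_0^2[k]$. Our analysis uses $g_0$ only through Assumption~\ref{as:kappa}, so $\nabla f(w_0)$ may replace it when available.

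\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:kappa} hold. Run \SCOUT{} with this $A$, any $\beta>0$, any $N\ge m$, and
\begin{equation}\label{eq:B}
B\ \ge\ \max\Big\{\frac{Ns^2}{\beta},\ \ \frac{8m^3\kappa s^2}{\beta},\ \ m\sqrt{\frac\kappa N}\Big\}.
\end{equation}
Then
\[
\min_{t<N}\E\|\nabla f(w_t)\|_*\ \le\ \E\|\nabla f(\hw)\|_*\ \lesssim\ \Big(1+\frac\Delta\beta\Big)\sqrt{\frac{m\beta}{N}} .
\]
\end{theorem}

\begin{corollary}[Tuned parameters]\label{cor:tuned}
Let Assumptions~\ref{as:smooth}--\ref{as:kappa} hold and let $0<\varepsilon\le\sqrt\Delta$. With parameters that depend only on $\varepsilon,\Delta,s,A,\kappa,m$, \SCOUT{} achieves $\E\|\nabla f(\hw)\|_*\le\varepsilon$ using
\begin{equation}\label{eq:upper}
T\ \lesssim\ \frac{m\Delta}{\varepsilon^2}+\frac{m^2\Delta s^2}{\varepsilon^4}+\frac{m^4\kappa s^2}{\varepsilon^2}+\frac{m^{3/2}\sqrt{\kappa\Delta}}{\varepsilon}
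\end{equation}
oracle calls.
\end{corollary}

In the setting of \cite{kate}, solving \eqref{eq:upper} for $\varepsilon$ gives
\begin{equation}\label{eq:rate}
\big(\E\|\nabla f(\hw)\|\big)^2\ \lesssim\ d\sigma\sqrt{\frac{L\Delta}{T}}+\frac{dL\Delta}{T}+\frac{d^4\kappa\sigma^2}{T}+\frac{d^3\kappa L\Delta}{T^2},
\end{equation}
as soon as the right-hand side is at most a small absolute constant times $L\Delta$. In the next two paragraphs, $\Delta=f(w_0)-f_*$, \KATE{} uses $\eta=1/(\nabla f(w_0))^2$, and $\kappa$ refers to $\nabla f(w_0)$.

\paragraph{Deterministic setting.}
Theorem~3.3 of \cite{kate} requires $\beta\le\min_k(\nabla_kf(w_0))^2/(\sqrt2L)$. Since $\|\nabla f(w_0)\|^2\le2L\Delta$, its bound is then at least $4\kappa^2L\Delta/(T+1)$. For $\sigma=0$, the term of order $1/T$ in \eqref{eq:rate} does not involve $\kappa$.

\paragraph{Stochastic setting.}
We have $\sum_k\eta[k]/\eta_0\ge\max\{d,\kappa\}$ and $\sum_k\sqrt{\eta[k]/\eta_0}\ge\max\{d,\sqrt\kappa\}$. By the AM--GM inequality, for large $T$ and every $\beta$, the right-hand side of \eqref{eq:kate} is therefore at least a constant times
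\[
\frac{\gamma+\sigma}{\sqrt T}\Big(\sqrt{(d+\kappa)L\Delta\log T}+(d+\sqrt\kappa)\,\sigma\log T\Big).
\]
The leading term of \eqref{eq:rate} is also linear in $d$, but it contains none of $\gamma$, $\kappa$ and $\log T$. On each fixed problem, the ratio of \eqref{eq:rate} to \eqref{eq:kate} tends to zero. For moderate $T$ and large $d$, our bound can be the larger one.

The bound \eqref{eq:kate} holds for every $\beta$. Our improvement in the rate does not depend on tuning either.

\begin{corollary}[No tuning]\label{cor:untuned}
Let $m=d$, let $f$ be $L$-smooth with $f(w_0)-f_*\le\Delta$, let the oracle be unbiased with variance at most $\sigma^2$, and let $g_0$ have no zero entry. Take any $\beta>0$, and put $A=\beta$, $B=N$ and $T=2N^2+1$. Write $G=\max\{\beta L,\sigma^2,\|g_0\|_\infty^2\}$. If $N\ge8d^3G/\min_kg_0^2[k]$, then
\[
\big(\E\|\nabla f(\hw)\|\big)^2\ \lesssim\ \Big(1+\frac\Delta\beta\Big)^2\frac{dG}{\sqrt T}.
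\]
\end{corollary}

If the horizon is unknown, one can restart with $N=d,2d,4d,\dots$, reusing $w_0$ and $g_0$, and report the output of the last finished run. This changes only the constants.

\paragraph{Proof technique.}
We never show that $H_k$ reaches $L_k$, and it need not. While $H_k$ is too small, the estimates $X$ can have a very large variance. Their sum is nevertheless controlled, because the test stops it after an overshoot of one substep (Lemma~\ref{lem:energy}). Bounding these overshoots leads to both $\kappa$ terms of \eqref{eq:upper}. The gap between the thresholds $b_k$ and $2b_k$ ensures that even an interrupted walk usually makes enough progress (Lemma~\ref{lem:progress}), so no factor $\log\kappa$ is lost on doublings. Finally, once $H_k\ge L_k$, further doublings are rare (Lemma~\ref{lem:alarm}).

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[The price of invariance]\label{thm:lower}
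Let $d=m\ge2$, $\kappa\ge\max\{18,2m\}$, $s\ge0$ and $0<\varepsilon\le\sqrt\Delta/9$. Consider a possibly randomized scale-invariant method that makes at most $T$ calls, where
\[
1\le T\le\max\Big\{\frac{\kappa s^2}{648\,\varepsilon^2},\ \frac{\sqrt{\kappa\Delta}}{204\,\varepsilon}\Big\}.
\]
There are a problem satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise} with all $L_k=1$, and a vector $\bar g$ satisfying Assumption~\ref{as:kappa} with $A=\Delta$, such that
\[
\Prob(g_0=\bar g)\ge\tfrac12\qquad\text{and}\qquad\E\big[\|\nabla f(\hw)\|\ \big|\ g_0=\bar g\big]>\varepsilon .
\]
For the first term of the maximum, $f$ is a convex quadratic. For the second, the oracle is exact.
\end{theorem}

SGD solves the same problems in $O(\Delta/\varepsilon^2+\Delta s^2/\varepsilon^4)$ calls, whatever $\kappa$ is. The obstacle is therefore the invariance itself.

The proof shows the method a gradient field with no zero. The true gradient has an additional slope in one of two coordinates, and after rescaling, this slope is cheap to hide. An invariant method cannot tell which coordinate was rescaled. Hiding a slope in a rare oracle answer is a standard device, used against parameter-free methods in \cite{ak,kj,ch}. Hiding narrow features from a gradient oracle is also a known device; see \cite{chewi}.

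Let $T^\star(\varepsilon)$ be the least $T$ with the following property. For every $A>0$ and all sizes of the $m$ blocks, some scale-invariant method with at most $T$ calls achieves $\E[\|\nabla f(\hw)\|_*\mid g_0]\le\varepsilon$ whenever Assumptions~\ref{as:smooth}--\ref{as:kappa} hold. The method may depend on $\varepsilon,\Delta,s,A,\kappa$ and the block sizes.

\begin{theorem}[Optimal complexity]\label{thm:minimax}
There is an absolute constant $c>0$ such that, for all $m\ge2$, $\kappa\ge1$, $\Delta,s>0$ and $0<\varepsilon\le c\sqrt\Delta$,
\[
\frac{m\Delta}{\varepsilon^2}+\frac{m^2\Delta s^2}{\varepsilon^4}+\frac{\kappa s^2}{\varepsilon^2}+\frac{\sqrt{\kappa\Delta}}{\varepsilon}
\ \lesssim\ T^\star(\varepsilon)\ \lesssim\
\frac{m\Delta}{\varepsilon^2}+\frac{m^2\Delta s^2}{\varepsilon^4}+\frac{m^4\kappa s^2}{\varepsilon^2}+\frac{m^{3/2}\sqrt{\kappa\Delta}}{\varepsilon}.
\]
\end{theorem}

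\paragraph{Discussion on Theorem~\ref{thm:minimax}.}
The first two terms of the lower bound come from \cite{carmon,arjevani} and use blocks of high dimension. The last two need only scalar blocks, and their correct powers of $m$ remain open. The lower bounds concern the point that a method returns when it sees only gradients. Our upper bounds concern a new method, and we do not claim them for \KATE. We have not optimized the absolute constants or run experiments.

\appendix
\part*{Supplementary Material}

\section{Technical Lemmas}

The hypotheses of Theorem~\ref{thm:main} hold throughout this section. We use Kolmogorov's inequality: a martingale with $M_0=0$ satisfies $\Prob(\max_{j\le n}|M_j|>a)\le\E M_n^2/a^2$.

\begin{lemma}\label{lem:smooth}
For all $w$, all unit vectors $u$ supported on block $k$, and all $y\ge0$,
\begin{align}
\langle\nabla f(w+yu),u\rangle&\le\langle\nabla f(w),u\rangle+L_ky,\label{eq:slope}\\
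\|\nabla f(w)\|_*^2&\le2m\,(f(w)-f_*).\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:slope}, apply Assumption~\ref{as:smooth} from $w$ to $w+yu$ and in the reverse direction, and add the two inequalities. Taking $h=-\nabla_kf(w)/L_k$ gives $\|\nabla_kf(w)\|^2/L_k\le2(f(w)-f_*)$. Summing over $k$ gives \eqref{eq:gap}.
\end{proof}

Given $g_0$, all queries lie in a fixed compact set, on which $\nabla f$ is bounded by \eqref{eq:gap}. Hence all expectations below are finite, and $f$ is the integral of its derivative along segments.

\paragraph{Errors.}
In round $t$, with $k=k_t$, let $e_t=\hg_t-\nabla_kf(w_t)$. For a substep with query point $z$ and answer $g$, let $\zeta=\langle g-\nabla f(z),u\rangle$. By Assumption~\ref{as:noise} and the orthogonality of martingale differences,
\begin{equation}\label{eq:errors}
\E\|e_t\|^2\le L_ks^2/B,\qquad\E\zeta=0,\qquad\E\zeta^2\le L_ks^2 .
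\end{equation}
The first bound holds conditionally on everything up to and including the draw of $k_t$. The other two hold conditionally on everything before the answer $g$. Since $\langle\nabla f(w_t),u\rangle\le-\|\hg_t\|+\|e_t\|$, inequality \eqref{eq:slope} shows that substep $j$ of round $t$ satisfies
\begin{equation}\label{eq:X}
X_j\le\ell\zeta_j+\ell\Big(\|e_t\|+L_kj\ell-\tfrac12\|\hg_t\|\Big)-\frac{\beta}{NB}.
\end{equation}

\paragraph{Stages.}
\emph{Stage $(k,i)$} consists of the rounds with $k_t=k$ that begin after exactly $i$ doublings of $H_k$. It \emph{ends} if $H_k$ is doubled again. During this stage $H_k$ and $b_k$ take the values
\begin{equation}\label{eq:stage}
H_{k,i}=\frac{2^i\|g_0[k]\|^2}{A}\in\Big[\frac{2^iL_k}{\kappa},\ 2^iL_k\Big],\qquad b_{k,i}=\frac{2^{-i/4}\beta}{m}.
\end{equation}
We have $S_k=0$ at the start of a stage, $S_k\le b_k$ at the start of a round, and $S_k\le2b_k$ at the start of a substep. Unrolling the recursion for $S_k$ gives the following fact. If $X_1,\dots,X_j$ are consecutive increments within a stage, and they take $S_k$ from $S$ to $S'$, then
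\begin{equation}\label{eq:cusum}
S+\sum_{l=1}^jX_l\ \le\ S'\ \le\ S+\max_{0\le a\le j}\ \sum_{l=a+1}^jX_l .
\end{equation}
Finally, put $p_t=\|w_{t+1}-w_t\|\,\|\hg_t\|$.

\begin{lemma}[Total progress]\label{lem:energy}
For every $n\le N$,
\[
\E f(w_n)-f_*+\frac12\sum_{t<n}\E p_t\ \lesssim\ \Delta+\beta .
\]
\end{lemma}

\begin{proof}
Whether a substep is executed is decided before its variable $U$ is drawn. Conditionally on the past at that moment,
\[
\E\big[\ell\langle g,u\rangle\big]=\int_0^1\ell\langle\nabla f(x+y\ell u),u\rangle\,dy=f(x+\ell u)-f(x).
\]
Sum over the executed substeps of the first $n$ rounds, of which there are at most $NB$. This gives
\begin{equation}\label{eq:telescope}
\E f(w_n)-f(w_0)+\frac12\sum_{t<n}\E p_t\le\beta+\E\sum X .
\end{equation}

We bound $\sum X$ one stage at a time. Let $Z_k$ be the largest of the numbers $\|e_t\|$ and $|\zeta|$ over all rounds with $k_t=k$, or zero if there are none. The expected number of such rounds is $N/m$. Bounding a maximum of squares by their sum and using \eqref{eq:errors}, we get
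\[
\E Z_k^2\le\frac Nm\Big(B+\frac1B\Big)L_ks^2\le\frac{2NBL_ks^2}{m}.
\]
In stage $(k,i)$ we have $\ell\le\ell_{k,i}:=r/(B\sqrt{H_{k,i}})$. We claim that each increment of this stage satisfies
\begin{equation}\label{eq:overshoot}
X_j\le2b_{k,i}+2L_k\ell_{k,i}^2+2\ell_{k,i}Z_k .
\end{equation}
For the first substep of a round, this follows from \eqref{eq:X}. For $j\ge2$, the walk did not stop at substep $j-1$, so $X_{j-1}\le2b_{k,i}$. The query of substep $j$ lies ahead of the previous query, at distance at most $2\ell$. By \eqref{eq:slope},
$X_j-X_{j-1}\le2L_k\ell^2+\ell(\zeta_j-\zeta_{j-1})$, which proves \eqref{eq:overshoot}.

By \eqref{eq:cusum}, any initial sum of the increments of a stage is at most the value of $S_k$ after the last of them. That value is at most $2b_{k,i}$ plus the right-hand side of \eqref{eq:overshoot}. Moreover, $L_k\ell_{k,i}^2\le2^{-i}\kappa r^2/B^2$ by \eqref{eq:stage}. Summing geometric series in $i$ and using $r^2=m\beta/N$, we obtain
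\[
\E\sum X\le\sum_{k=1}^m\sum_{i\ge0}\Big(4b_{k,i}+2L_k\ell_{k,i}^2+2\ell_{k,i}\E Z_k\Big)
\lesssim\beta+\frac{m^2\kappa\beta}{NB^2}+ms\sqrt{\frac{\kappa\beta}{B}}.
\]
Each term is at most $\beta$ by \eqref{eq:B}. Substituting into \eqref{eq:telescope} proves the lemma.
\end{proof}

\begin{lemma}[Progress in one round]\label{lem:progress}
Condition on everything up to the computation of $\hg_t$, and suppose that $\|e_t\|\le\|\hg_t\|/4$. With probability at least $1/2$,
\[
\|w_{t+1}-w_t\|\ \ge\ \rho:=\min\Big\{\delta,\ \frac{\|\hg_t\|}{4L_{k_t}}\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume $\hg_t\ne0$. Let the round belong to stage $(k,i)$, and put $J=\lfloor\rho/\ell\rfloor\le B$. For $j\le J$, inequality \eqref{eq:X} gives $X_j\le\ell\zeta_j$. Let $M_j$ be the sum of $\ell\zeta$ over the executed substeps among the first $j$.

The round starts with $S_k\le b_{k,i}$. By \eqref{eq:cusum}, $S_k$ can exceed $2b_{k,i}$ within the first $J$ substeps only if $\max_j|M_j|>b_{k,i}/2$. Since $\E M_B^2\le\delta^2L_ks^2/B\le2^{-i}\kappa r^2s^2/B$, this has probability at most
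\[
\frac{4\cdot2^{-i}\kappa r^2s^2}{B\,b_{k,i}^2}\le\frac{4m^2\kappa s^2}{B\beta}\le\frac12 .
\]
Here we used $r^2\le\beta$ and \eqref{eq:B}. Outside this event, either $J=B$ and the walk covers the distance $\delta$, or substep $J+1$ is executed and the walk covers more than $\rho$.
\end{proof}

\begin{lemma}[Unnecessary doublings are rare]\label{lem:alarm}
The probability that $H_k>64L_k$ for some $k$ at some time is $\lesssim1/N$.
\end{lemma}

\begin{proof}
Fix a stage $(k,i)$ with $H:=H_{k,i}\ge L_k$. Condition on the past at the moment when $H_k$ takes this value. We first bound the probability that the stage ends.

In each round of the stage, $L_k\delta\le H\delta\le\|\hg_t\|/4$. Hence \eqref{eq:X} gives
\[
X_j\le\ell\zeta_j+\frac1B\Big(Y_t-\frac\beta N\Big),\qquad
Y_t:=\max\{0,\ \delta\|e_t\|-H\delta^2\}\le\min\Big\{\frac{\|e_t\|^2}{4H},\ \frac{r\|e_t\|}{\sqrt H}\Big\}.
\]
Let $\bar Y_t$ be the mean of $Y_t$ given everything up to the draw of $k_t$. By \eqref{eq:errors} and \eqref{eq:B}, $\bar Y_t\le s^2/(4B)\le\beta/N$, and the conditional second moment of $Y_t$ is at most $r^2s^2/B$. In particular,
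\begin{equation}\label{eq:safe}
X_j\le\ell\zeta_j+(Y_t-\bar Y_t)/B .
\end{equation}

Let $M$ be the martingale of partial sums of $\ell\zeta$ over the substeps of the stage. Let $M'$ be the martingale of partial sums of $Y_t-\bar Y_t$ over its rounds. A round contributes conditional variance at most $r^2s^2/B$ to each of them, and the expected number of rounds is at most $N/m$. So each has final second moment at most $\beta s^2/B$.

An interrupted walk ends the stage. Thus every round of the stage, except possibly the last, has exactly $B$ substeps. It follows that each partial sum of the terms $(Y_t-\bar Y_t)/B$ over substeps is a convex combination of two consecutive values of $M'$. By \eqref{eq:cusum} and \eqref{eq:safe}, throughout the stage
\[
S_k\le2\max|M|+2\max|M'| .
\]
The stage can end only if one of the two maxima exceeds $b_{k,i}/4$. By Kolmogorov's inequality, this has conditional probability at most
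\begin{equation}\label{eq:q}
32\beta s^2/(B\,b_{k,i}^2).
\end{equation}

Let $i_0$ be the least $i\ge0$ with $H_{k,i}\ge L_k$. By \eqref{eq:stage}, $H_{k,i_0}\le2L_k$ and $2^{i_0}\le2\kappa$. For $H_k$ to exceed $64L_k$, all six stages $(k,i_0),\dots,(k,i_0+5)$ must end. In these stages $b_{k,i}^2\ge\beta^2/(8m^2\sqrt\kappa)$. A weighted geometric mean of the first two conditions in \eqref{eq:B} gives
\[
B\ge4N^{1/3}m^2\kappa^{2/3}s^2/\beta .
\]
Hence \eqref{eq:q} is at most $64N^{-1/3}$ in each of the six stages. By successive conditioning and a union bound over $k$, the probability in the lemma is at most $64^6m/N^2\le64^6/N$.
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Proposition~\ref{prop:inv}}

Fix the seed and multiply all answers by $V$. The test for a zero block is unaffected, and the initial $H_k$ is multiplied by $v_k^2$. Suppose that, so far, all points have been multiplied by $V^{-1}$, each $H_k$ has been multiplied by $v_k^2$, and all $S_k$ and $b_k$ are unchanged. In a round with block $k$, the vector $\hg_t$ is multiplied by $v_k$. So $u$ is unchanged, while $\delta$ and $\ell$ are divided by $v_k$. The queries and $w_{t+1}$ are therefore multiplied by $V^{-1}$. Every increment $X$ is unchanged, so all tests have the same outcomes. Induction on $t$ finishes the proof. \qed

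\subsection{Proof of Theorem~\ref{thm:main}}

Define $\phi(y)=\min\{y^2,ry\}$ for $y\ge0$, and
\[
\Psi(w)=\sum_{k=1}^m\phi\Big(\frac{\|\nabla_kf(w)\|}{\sqrt{L_k}}\Big).
\]
Separating the blocks where the argument of $\phi$ is at most $r$ from the others gives
\begin{equation}\label{eq:huber}
\|\nabla f(w)\|_*\le\sqrt{\Psi(w)}+\frac{\Psi(w)}r\le r+\frac{2\Psi(w)}r .
\end{equation}
Let $\mathcal G_t$ be the event that $H_k\le64L_k$ for all $k$ at the start of round $t$. Work on $\mathcal G_t$, condition on everything up to the computation of $\hg_t$, and write $k=k_t$.

If $\|e_t\|\le\|\hg_t\|/4$, then $\|\nabla_kf(w_t)\|\le\frac54\|\hg_t\|$. By Lemma~\ref{lem:progress}, the conditional mean of $p_t$ is then at least
\[
\frac12\min\Big\{\frac{\|\hg_t\|^2}{256L_k},\ \frac{r\|\hg_t\|}{8\sqrt{L_k}}\Big\}
\ge\frac1{512}\,\phi\Big(\frac{\|\hg_t\|}{\sqrt{L_k}}\Big)
\ge\frac1{800}\,\phi\Big(\frac{\|\nabla_kf(w_t)\|}{\sqrt{L_k}}\Big).
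\]
Otherwise $\|\nabla_kf(w_t)\|\le5\|e_t\|$, so $\phi(\|\nabla_kf(w_t)\|/\sqrt{L_k})\le25\|e_t\|^2/L_k$.

The index $k_t$ is uniform and independent of $(w_t,\mathcal G_t)$. Combining the two cases with \eqref{eq:errors} yields
\[
\frac1m\,\E\big[\Psi(w_t)\one_{\mathcal G_t}\big]\le800\,\E p_t+\frac{25s^2}B .
\]
Average over $t$, and use Lemma~\ref{lem:energy} and $s^2/B\le\beta/N$:
\[
\frac1N\sum_{t<N}\E\big[\Psi(w_t)\one_{\mathcal G_t}\big]\lesssim\frac{m(\Delta+\beta)}N=r^2\Big(1+\frac\Delta\beta\Big).
\]
By \eqref{eq:huber}, the average of $\E[\|\nabla f(w_t)\|_*\one_{\mathcal G_t}]$ over $t$ is $\lesssim r(1+\Delta/\beta)$.

On the complement of $\mathcal G_t$, use the Cauchy--Schwarz inequality, \eqref{eq:gap}, and Lemmas~\ref{lem:energy} and~\ref{lem:alarm}:
\[
\E\big[\|\nabla f(w_t)\|_*\one_{\mathcal G_t^c}\big]\le\sqrt{2m\,(\E f(w_t)-f_*)\,\Prob(\mathcal G_t^c)}
\lesssim\sqrt{\frac{m(\Delta+\beta)}N}\le r\Big(1+\frac\Delta\beta\Big).
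\]
Adding the two bounds proves the theorem, since $\hw$ is a uniformly chosen iterate. \qed

\subsection{Proof of Corollaries~\ref{cor:tuned} and~\ref{cor:untuned}}

For Corollary~\ref{cor:tuned}, take $\beta=\Delta$ and $N=\lceil Cm\Delta/\varepsilon^2\rceil$, where $C\ge1$ is a sufficiently large absolute constant. Then $N\ge m$. Let $B$ be the least positive integer satisfying \eqref{eq:B}. Theorem~\ref{thm:main} gives accuracy $\varepsilon$, and
\[
2NB+1\lesssim N+\frac{N^2s^2}\Delta+\frac{m^3\kappa Ns^2}\Delta+m\sqrt{\kappa N}.
\]
Substituting $N$ gives \eqref{eq:upper}.

For Corollary~\ref{cor:untuned}, the three assumptions hold with $L_k=G/\beta$, $s^2=\beta$, $A=\beta$ and $\kappa=G/\min_kg_0^2[k]$. Since $B=N\ge8d^3\kappa$, we have $N\ge d$ and \eqref{eq:B}. As $\|x\|^2=(G/\beta)\|x\|_*^2$, Theorem~\ref{thm:main} gives $(\E\|\nabla f(\hw)\|)^2\lesssim(1+\Delta/\beta)^2dG/N$. Finally, $N\ge\sqrt{T/3}$. \qed

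\subsection{Proof of Theorem~\ref{thm:lower}}

The first query of a scale-invariant method is $0$, because it is fixed by every scaling. Put $a=\frac23\sqrt\Delta$ and $v=3/\sqrt\kappa$. Then $3\varepsilon\le a/2$ and $v^2\le1/2$. Define
\[
\Phi(x)=\frac12(x_1-x_2+a)^2-3\varepsilon(x_1+x_2)+\frac12\sum_{k\ge3}\big(x_k+\sqrt{\Delta/\kappa}\big)^2 .
\]
Since $\nabla_1\Phi+\nabla_2\Phi=-6\varepsilon$,
\begin{equation}\label{eq:nozero}
|\nabla_1\Phi(x)|+|\nabla_2\Phi(x)|\ge6\varepsilon\qquad\text{for all }x.
\end{equation}

\paragraph{The objectives.}
Let $\psi:\R\to\R$ be a differentiable function such that $\psi'$ is $1/(2v^2)$-Lipschitz and $\psi(y)-6\varepsilon y$ stays in an interval of length $\Delta/4$. For $j\in\{1,2\}$, let $V_j$ multiply coordinate $j$ by $v$ and fix the other coordinates. Put
\[
F_j(x)=\Phi(x)+\psi(x_j),\qquad f_j(w)=F_j(V_jw).
\]
Up to an additive constant, and with a sign that depends on $j$,
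\[
F_j(x)=\frac12(x_1-x_2+a\pm3\varepsilon)^2+\big(\psi(x_j)-6\varepsilon x_j\big)+\frac12\sum_{k\ge3}\big(x_k+\sqrt{\Delta/\kappa}\big)^2 .
\]
Therefore $f_j(0)-\inf f_j\le\Delta/2+\Delta/4+m\Delta/(2\kappa)\le\Delta$. The smoothness constant of $f_j$ is at most $v^2(1+1/(2v^2))\le1$ along coordinate $j$, and it equals $1$ along the others. So Assumption~\ref{as:smooth} holds with all $L_k=1$.

The first two entries of $\nabla\Phi(0)$ have squares $(a\mp3\varepsilon)^2\in[\Delta/9,\Delta]$, and the others have square $\Delta/\kappa$. Hence $\bar g_j=V_j\nabla\Phi(0)$ satisfies Assumption~\ref{as:kappa} with $A=\Delta$. Call an answer at $w$ \emph{ordinary} if it equals $V_j\nabla\Phi(V_jw)$.

\paragraph{Case 1: $T\le\kappa s^2/(648\varepsilon^2)$.}
Take $\psi(y)=6\varepsilon y$, so that $f_j$ is a convex quadratic. At each call, independently, the oracle gives the ordinary answer with probability $1-1/(2T)$. Otherwise it adds $12Tv\varepsilon$ to coordinate $j$ of that answer. The mean of the addition is $6v\varepsilon$, so the oracle is unbiased. Its variance is at most $72Tv^2\varepsilon^2=648T\varepsilon^2/\kappa\le s^2$.

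\paragraph{Case 2: $T\le\sqrt{\kappa\Delta}/(204\varepsilon)$.}
The oracle is exact. Let $\psi'$ have period $P=\Delta/(24\varepsilon)$ and vanish except for one non-negative triangular bump per period. The bump has half-width $\omega=v\sqrt{\Delta/2}$ and slopes $\pm1/(2v^2)$. The bumps occupy a fraction
\[
\frac{2\omega}P=\frac{72\sqrt2\,\varepsilon}{\sqrt{\kappa\Delta}}\le\frac1{2T}
\]
of the line, so they do not overlap. Each has area $\omega^2/(2v^2)=\Delta/4=6\varepsilon P$. Thus $\psi(y)-6\varepsilon y$ is periodic and oscillates by at most $\Delta/4$, as required. Shift the bumps by an independent phase, uniform on $[0,P)$. The answer at $w$ is ordinary unless $(V_jw)_j$ lies in a bump.

\paragraph{Conclusion.}
Consider the run in which each query $x$ of the method is answered by $\nabla\Phi(x)$. Its queries $x^{(1)},x^{(2)},\dots$ and its output $\hat x$ depend only on the seed. By Definition~\ref{def:inv} and induction, the run on $f_j$ with the same seed queries the points $V_j^{-1}x^{(t)}$ as long as all previous answers were ordinary.

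Let $\mathcal E_j$ be the event that all answers in the run on $f_j$ are ordinary. In both cases, a union bound over at most $T$ queries gives $\Prob(\mathcal E_j\mid\text{seed})\ge1/2$. On $\mathcal E_j$ we have $g_0=\bar g_j$ and $\hw=V_j^{-1}\hat x$. Coordinate $3-j$ is affected by neither $V_j$ nor $\psi$, so on this event $\|\nabla f_j(\hw)\|\ge|\nabla_{3-j}\Phi(\hat x)|$. By \eqref{eq:nozero},
\[
\sum_{j=1}^2\E\big[\|\nabla f_j(\hw)\|\,\one\{g_0=\bar g_j\}\big]\ge3\varepsilon .
\]
Choose $j$, and in Case~2 a value of the phase, for which the expectation is at least $3\varepsilon/2$. The expectation conditional on $g_0=\bar g_j$ is then at least $3\varepsilon/2$ as well. In Case~1 the event $g_0=\bar g_j$ has probability at least $1/2$. In Case~2 it has positive probability and $g_0$ is deterministic, so it has probability one. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

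The upper bound follows from Proposition~\ref{prop:inv} and Corollary~\ref{cor:tuned}.

For the lower bound we use the following consequence of \cite[Theorem~2]{carmon} and \cite[Theorem~3]{arjevani}. There is an absolute constant $c'>0$ such that, for all $L,\Delta,\sigma>0$ and $0<\varepsilon\le c'\sqrt{L\Delta}$, the following holds in some dimension $D$. Suppose that a randomized algorithm achieves $\E\|\nabla F(\hat x)\|\le\varepsilon$ for every $F:\R^D\to\R$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$, and for every unbiased oracle of variance at most $\sigma^2$. Then it needs at least $c'(L\Delta/\varepsilon^2+L\Delta\sigma^2/\varepsilon^4)$ calls.

Apply this with $L=m$ and $\sigma^2=ms^2$. Given such an $F$ and its oracle, take $m$ blocks of size $D$ and put
\[
f(w)=F\Big(\frac{w[1]+\dots+w[m]}{\sqrt m}\Big).
\]
Answer a query by calling the oracle of $F$, dividing the answer by $\sqrt m$, and copying it into every block. Assumptions~\ref{as:smooth} and~\ref{as:noise} hold with all $L_k=1$, and $\|\nabla f\|_*=\|\nabla F\|$ at corresponding points.

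It remains to arrange Assumption~\ref{as:kappa}. Fix a vector $\bar g$, independent of $F$, with $\|\bar g[k]\|^2=A$ for all $k$. Replace the first answer by $\bar g$ with probability $q$, and by $(\nabla f(0)-q\bar g)/(1-q)$ otherwise. This answer is unbiased and has variance $\frac q{1-q}\|\bar g-\nabla f(0)\|^2$, which is at most $s^2$ for small $q>0$. On the event $g_0=\bar g$, Assumption~\ref{as:kappa} holds for every $\kappa\ge1$. So a method attaining $T^\star(\varepsilon)$, when given $\bar g$ as its first answer, is an $\varepsilon$-accurate algorithm for every such $F$. Hence
\[
T^\star(\varepsilon)\gtrsim\frac{m\Delta}{\varepsilon^2}+\frac{m^2\Delta s^2}{\varepsilon^4}.
\]
If $\kappa\ge\max\{18,2m\}$, Theorem~\ref{thm:lower} gives $T^\star(\varepsilon)\gtrsim\kappa s^2/\varepsilon^2+\sqrt{\kappa\Delta}/\varepsilon$. Otherwise $\kappa\lesssim m$, and since $\varepsilon^2\le\Delta$, these two terms are dominated by the previous display. \qed

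\end{document}
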